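\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A tight ratio for monotone submodular maximization with weak interactions subject to $k$-extendible system constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For monotone submodular maximization subject to a $k$-extendible system constraint, the greedy algorithm guarantees a ratio of $\frac{1}{k+1}$, while no algorithm with polynomially many oracle queries can beat $1-e^{-1/k}$. This paper closes the gap for objectives with weak interactions. These are objectives for which adding one element lowers the marginal gain of another by at most a fraction $\eta$ of that gain, or of the optimal value divided by the rank. For fixed $k$ and $\epsilon$, the Look-Ahead Sampling Algorithm (LASA) runs in polynomial time. If $\eta\le\eta_0(k,\epsilon)$, its expected approximation ratio is $1-e^{-1/k}-\epsilon$ for monotone functions and $\frac1k e^{-1/k}-\epsilon$ for general non-negative submodular functions. The constant $1-e^{-1/k}$ cannot be improved for any fixed $\eta>0$. The main tool is a martingale rounding theorem that holds for every $k$-extendible system, works at the scale $1/k$, and needs only an independence oracle. The constant $\eta_0$ is very small and the degree of the polynomial is very large. For arbitrary interactions the gap remains open.
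\end{abstract}

\section{Introduction}

Many selection problems in sensing, task allocation and data summarization ask for a feasible set that maximizes a function with diminishing returns. The $k$-extendible systems of Mestre \cite{Mestre} are a common model for their constraints. They include intersections of $k$ matroids and $k$-set packing, and they are accessed through a single oracle that tests feasibility.

Li, Shin and Tsourdos \cite{Li} studied the trade-off between running time and approximation ratio under these constraints. Their algorithm SDTGA keeps each element with probability $p$ and then runs a threshold greedy algorithm. Its monotone guarantee is $p-\epsilon$, and it stops improving at $p=\frac1{k+1}$. This paper is about the other end of that trade-off, where any polynomial running time is allowed. Earlier results can be grouped by the constraint.

$\bullet$ \textit{Matroid constraint:} The optimal monotone ratio is $1-1/e$ \cite{NW,CCPV}. It is obtained by optimizing a fractional relaxation and rounding without loss \cite{CCPV,CVZ}, or by non-oblivious local search \cite{FW}.

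$\bullet$ \textit{Intersection of $k$ matroids:} For $k\ge2$, local search gives a monotone ratio of $\frac1{k+\epsilon}$ \cite{LSV}. The denominator was recently lowered to $0.819k+O(\sqrt k)$ \cite{FeldmanWard} and to $k/2+o(k)$ \cite{ST}. Rounding with concentration bounds has also been developed for such intersections \cite{CVZ2,Adamczyk}. These results rely on the underlying matroids.

$\bullet$ \textit{$k$-extendible system constraint:} Greedy achieves $\frac1{k+1}$ for monotone functions \cite{FNW}. The ratio $\frac{k}{(k+1)^2}$ for non-monotone functions is due to Feldman, Harshaw and Karbasi \cite{FHK17}, with faster and deterministic versions in \cite{Li,FHK23}. For $k\ge 2$ these are the best published ratios that we know of. The paper \cite{FHK17} also proves that $1-e^{-1/k}$ cannot be beaten, and observes that continuous greedy attains this value \emph{fractionally}.

The question is therefore whether an independent set can attain $1-e^{-1/k}$. We show that it can, in polynomial time, whenever no single element has a large effect on the marginal gain of another (Definition \ref{def:weak}). The combined effect of many elements is unrestricted. On this class greedy is still no better than $\frac1{k+1}$, and the hardness bound of \cite{FHK17} still holds (Theorem \ref{thm:hard}). Table \ref{tab} compares the guarantees. We do not claim that the non-monotone ratio is optimal.

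\begin{table}[H]
\caption{Ratios on Instances with Weak Interactions (Lower-Order Terms and $\epsilon$ Omitted in $\approx$)}
\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Result} & \textbf{Monotone} & \textbf{Non-monotone} \\ \hline
Sample Greedy \cite{FHK17} (any $\eta$) & $\frac1{k+1}$ & $\frac{k}{(k+1)^2}\approx\frac1{k+2}$ \\ \hline
SDTGA \cite{Li} (any $\eta$) & $\frac1{k+1}-\epsilon$ & $\frac{k}{(k+1)^2}-\epsilon$ \\ \hline
LASA ($\eta\le\eta_0(k,\epsilon)$) & $1-e^{-1/k}-\epsilon\approx\frac1{k+1/2}$ & $\frac1ke^{-1/k}-\epsilon\approx\frac1{k+1}$ \\ \hline
Hardness (any fixed $\eta>0$) & $1-e^{-1/k}$ & $1-e^{-1/k}$ \\ \hline
\end{tabular}
\end{table}

The starting point is the analysis in \cite{FHK17,Li}. It tracks a copy of the optimal solution from which each selected element deletes at most $k$ others. We use these deletions to decide what should be sampled next. If each step samples from the expected deletions of the previous step, at a rate just below $1/k$, then almost every deletion is compensated. The deletions are hidden from the algorithm, but nested online gradient descent can compete with this ideal process. The key structural fact is that the deletions caused by a sparse sample can be chosen to be almost a linear function of the sample (Lemma \ref{lem:linear}). Together these ideas give a rounding theorem that does not involve the objective (Theorem \ref{thm:round}).

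Several ingredients are borrowed. Rounding along a martingale with small steps follows \cite{CVZ,CVZ2}, and returning a separating direction when rounding fails follows the round-or-cut method \cite{Carr}. Running a regret minimizer at each node of a game tree is the idea of \cite{CFR}. The weighted gradient is a variant of those in \cite{FW,Zhang}, with the exponential scaling of \cite{FNS}. The initial random greedy phase is adapted from \cite{BFS}, and the random removal of weight classes is the shifting technique \cite{HM}.

\section{Preliminaries}

The ground set $\N$ has $n$ elements. We write $\one_S$ for the indicator vector of $S$, $c(S)$ for $\sum_{u\in S}c_u$, and $\circ$ for the coordinatewise product. A \emph{$\delta$-sample} of a set keeps each of its elements independently with probability $\delta$.

\begin{definition}
(Submodularity) Let $\Delta f(u|S)=f(S\cup\{u\})-f(S)$. A function $f:2^\N\to\mathbb{R}_{\ge0}$ is \textit{submodular} if $\Delta f(u|A)\ge\Delta f(u|B)$ whenever $A\subseteq B$ and $u\notin B$. It is \textit{monotone} if all marginal gains are non-negative.
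\end{definition}

\begin{definition}
\label{def:ext}
($k$-extendible) \cite{Mestre} A non-empty family $\I\subseteq2^\N$ of \textit{independent} sets, closed under taking subsets, is \textit{$k$-extendible} if the following holds. Whenever $A\subseteq B\in\I$, $u\notin B$ and $A\cup\{u\}\in\I$, there is $Y\subseteq B\setminus A$ with $|Y|\le k$ and $(B\setminus Y)\cup\{u\}\in\I$.
\end{definition}

Both $f$ and $\I$ are given by oracles, and arithmetic operations have unit cost. The \emph{rank} $r$ is the largest size of an independent set. Let $OPT$ be an optimal solution and $f^*=f(OPT)$. We may assume that $f^*>0$ and that all singletons of the input system are independent.

\begin{definition}
\label{def:weak}
(Weak interactions) An instance has \textit{$\eta$-weak interactions} if, for all $A\subseteq\N$ and distinct $u,v\notin A$,
\begin{equation*}
\Delta f(u|A)-\Delta f(u|A\cup\{v\})\le\eta\cdot\max\{\Delta f(u|A),\,f^*/r\}.
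\end{equation*}
\end{definition}

One example is the detection objective $\sum_e w_e(1-\prod_{u\in S}(1-p_{ue}))$ with weights $w_e\ge0$ and probabilities $p_{ue}\le\eta$, under any constraint. Others are coverage functions in which any two sets share weight at most $\eta f^*/r$, and cut functions of simple graphs with $f^*\ge2r/\eta$.

Weak interactions do not help greedy. Take disjoint sets $A,B,C$ of sizes $m^2,km^2,m^2$, and the $k$-extendible constraint $k|S\cap A|+|S\cap B|\le km^2$. Let $f(S)=|S\cap B|+\psi(|S\setminus B|)$, where $\psi(0)=0$, the first $m^2$ increments of $\psi$ equal $1$, and the next $m$ decrease linearly to $0$ and stay there. Then $f^*\ge r=(k+1)m^2$ and the interactions are $\frac1m$-weak. Greedy may select $A$ first and finish with value at most $m^2+m$.

\begin{definition}
(Compatibility) We write $T\sim P$ if $T\cap P=\emptyset$ and $T\cup P\in\I$. For $S\in\I$, the \textit{contraction} is $\I/S=\{P:P\sim S\}$.
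\end{definition}

Contractions and restrictions of a $k$-extendible system are $k$-extendible. We use three standard facts.

\begin{claim}
\label{cl:exchange}
Let $T\subseteq T'$ and $P_0\subseteq P$, with $T\sim P$ and $T'\sim P_0$. Then $T'\sim P\setminus Y$ for some $Y\subseteq P\setminus P_0$ with $|Y|\le k|T'\setminus T|$.
\end{claim}

To see this, insert the elements $u\in T'\setminus T$ one at a time. If $u\in P$, delete $u$ from $P$. Otherwise apply Definition \ref{def:ext} to $T\cup P_0\subseteq T\cup P$.

\begin{claim}
\label{cl:lovasz}
Let $f$ be non-negative and submodular. Suppose that a random set $R$ misses each element of $O$ with probability at most $a$, and contains each other element with probability at most $b$. Then $\E f(R)\ge(1-a-b)f(O)$.
\end{claim}

This follows from the inequality $\E f(R)\ge\int_0^1f(\{u:\Pr[u\in R]>s\})\,ds$ of \cite{Lovasz}, since the level set is $O$ for $b\le s<1-a$.

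\begin{claim}
\label{cl:ogd}
\cite{Zinkevich} Let $D$ be a compact convex set of diameter at most $d$, and let $g^1,\dots,g^I$ be any vectors of Euclidean norm at most $\Lambda$. Let $z^1\in D$, and let $z^{p+1}$ be the projection of $z^p-\frac{d}{\Lambda\sqrt I}g^p$ onto $D$. Then $\frac1I\sum_p\ip{g^p}{z^p-z}\le d\Lambda/\sqrt I$ for every $z\in D$.
\end{claim}

\section{Algorithm and Analysis}

We first describe LASA and then prove its guarantees and the matching hardness bound. Throughout, $0<\epsilon<1/2$.

\subsection{Algorithm}

LASA has three parts: a look-ahead procedure, a rounding game, and an outer routine that handles the objective.

\emph{Look-ahead.} A \emph{game} has $\ell$ moves. In move $i$ the player chooses $z_i$ from a compact convex set $D_i\ni0$, which is determined by the transcript so far. A random experiment is then performed, and the choice and the outcome are appended to the transcript. The complete transcript determines \emph{loss vectors} $g_1,\dots,g_\ell$. Let $d$ bound all diameters of the sets $D_i$, and let $\Lambda$ bound all Euclidean norms of loss vectors. To \emph{play the game with tolerance $\theta$} means to call $\textsc{Play}(1,\emptyset)$ with $I=\lceil(\ell d\Lambda/\theta)^2\rceil$.

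\begin{algorithm}[H]
\caption{$\textsc{Play}(i,\mathsf T)$}
\label{alg:play}
\begin{algorithmic}[1]
\State \textbf{if} $i>\ell$ \textbf{then return} $\mathsf T$
\State $z\leftarrow0$
\For{$p=1,\dots,I$}
 \State $\mathsf T'\leftarrow\mathsf T$, followed by the choice $z$ and a fresh outcome of experiment $i$
 \State $\mathsf T_p\leftarrow\textsc{Play}(i+1,\mathsf T')$
 \State $z\leftarrow$ the projection of $z-\frac d{\Lambda\sqrt I}\,g_i(\mathsf T_p)$ onto $D_i$
\EndFor
\State \Return $\mathsf T_p$ for a uniformly random $p\in\{1,\dots,I\}$
\end{algorithmic}
\end{algorithm}

\emph{Rounding.} Put $\zeta=\epsilon^4/2$, $L=\lceil12k/\zeta\rceil$ and $\tau=\frac14(\frac{\zeta}{3k})^3$. For $\gamma\in(0,1]$ and $0\le i\le L$, let
\begin{equation}
\label{eq:param}
\lambda_i=\frac{6k\cdot2^i}{\zeta\gamma\tau},\qquad
\delta^{(i)}=\frac{2^{i-L}}{k^2\lambda_L},\qquad
C(\gamma)=\frac{2k\lambda_L}{\tau}.
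\end{equation}
Let $\mathcal D(\gamma)$ be the distribution on $\delta^{(1)},\dots,\delta^{(L)}$ with probabilities proportional to $1/\delta^{(i)}$. If $\bar\delta$ is its mean, then $\delta^{(i)}$ has probability $\bar\delta/(L\delta^{(i)})$.

Let $J=1+\lceil\frac2\epsilon\ln\frac1\epsilon\rceil$ and $\gamma_{J+1}=1$. For $j=J,\dots,1$, let $\bar\delta_j$ be the mean of $\mathcal D(\gamma_{j+1})$, and put $\gamma_j=\zeta\bar\delta_j/k^2$. Finally, let $H=\lceil1/(\epsilon\gamma_1)\rceil$ and $C_0=\max_jC(\gamma_{j+1})$. All these constants depend only on $k$ and $\epsilon$.

The game in Algorithm \ref{alg:round} has $H$ cycles of $J$ steps, and each step has two moves. The first move says where to sample. The second says how the remaining target is to be adjusted for each element that is drawn.

\begin{algorithm}[H]
\caption{The rounding game}
\label{alg:round}
\textbf{Input:} $\N$, $\I$, an upper bound $r\ge1$ on the rank, $x\in[0,1]^\N$, $\epsilon$
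\begin{algorithmic}[1]
\State $S\leftarrow\emptyset$
\For{$t=1,\dots,HJ$}
 \State $j=j(t)\leftarrow1+((t-1)\bmod J)$
 \State $m_t\leftarrow\gamma_1r/k$ if $j=1$, and $m_t\leftarrow(1-\epsilon)\delta_{t-1}|M_{t-1}|$ otherwise
 \State \textbf{Move:} choose $y_t\in[0,\gamma_j]^\N$ with $\|y_t\|_1\le m_t$
 \State draw $\delta_t$ from $\mathcal D(\gamma_{j+1})$, and put $s_t\leftarrow\delta_t/\bar\delta_j$
 \State put each $u$ in $R_t$ independently with probability $y_t(u)/\bar\delta_j$
 \State scan $R_t$ in a fixed order to build a maximal $M_t\subseteq R_t$ with $M_t\sim S$
 \State $B_t\leftarrow\{u\in\N:\{u\}\not\sim S\cup M_t\}$
 \State \textbf{Move:} choose $A_t\in\mathbb R^{\N\times M_t}$ whose columns have $\ell_1$-norm at most $C_0$
 \State draw a $\delta_t$-sample $T_t$ of $M_t$, and put $\xi_t\leftarrow\one_{T_t}-\delta_t\one_{M_t}$, $S\leftarrow S\cup T_t$
\EndFor
\State $h\leftarrow$ the vector of signs of $x-\sum_t(s_ty_t+A_t\xi_t)$
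\State the loss vector of $y_t$ is $\one_{B_t}-s_th$, and that of $A_t$ is $-h\xi_t^{\top}$
\end{algorithmic}
\end{algorithm}

Let \textsc{Round} play this game with tolerance $\epsilon r$. Its transcript defines a sequence $x=X_0,X_1,\dots,X_{\rm end}$, with one increment for each coin in lines 7 and 11. The coin of $u$ in line 7 and the coin of $v$ in line 11 contribute, respectively,
\begin{equation}
\label{eq:increments}
\delta_t\bigl(\one_{R_t}(u)-y_t(u)/\bar\delta_j\bigr)\one_{\{u\}}
\qquad\text{and}\qquad
\xi_t(v)\bigl(\one_{\{v\}}-A_t\one_{\{v\}}\bigr).
\end{equation}
We pad the sequence with zero increments to a fixed length. Let $\E_{i-1}$ denote expectation given the transcript before the $i$-th coin. Let $Z_i$ be $X_i$ with each coordinate clipped to $[0,1]$. Define, coordinatewise,
\begin{equation}
\label{eq:Y}
p_0=\one_\N,\qquad p_i=p_{i-1}\circ\min\Bigl\{1,\frac{Z_{i-1}}{\E_{i-1}Z_i}\Bigr\},\qquad Y=p_{\rm end}\circ Z_{\rm end}\circ\one_S,
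\end{equation}
where the minimum is $1$ if the denominator is $0$. These vectors are computable because each coin has two outcomes with known probabilities. \textsc{Round} returns $S$, $h$ and $Y$.

\emph{The outer routine.} Algorithm \ref{alg:main} first bounds the total marginal gain of independent sets. It then splits the elements into bands of comparable gain and searches for a vector $x$ to round. In line 1, the estimate $V$ comes from the deterministic polynomial-time algorithm of ratio $\frac k{(k+1)^2}\ge\frac1{4k}$ in \cite[Theorem 2]{FHK23}. The quotient $(1-e^{-x_u})/x_u$ is read as $1$ when $x_u=0$.

\begin{algorithm}[H]
\caption{LASA}
\label{alg:main}
\textbf{Input:} $f$, $\N$, $\I$, $k$, $\epsilon$ \qquad \textbf{Output:} an independent set
\begin{algorithmic}[1]
\State compute $V$ with $f^*\le V\le4kf^*$; let $\bar r$ be $k$ times the size of a maximal independent set
\State $W\leftarrow k^3V/\epsilon$, $q\leftarrow\lceil k^4/\epsilon^2\rceil$, $\epsilon'\leftarrow\epsilon^2/(k^3q^q)$, $S_0\leftarrow\emptyset$
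\Loop
 \State $c_u\leftarrow\Delta f(u|S_0)$ for all $u$
 \State build $G\in\I/S_0$ greedily from the elements with $c_u>0$, in decreasing order of $c_u$
 \State \textbf{if} $c(G)\le W/k$ \textbf{then} exit the loop \textbf{else} add a uniformly random element of $G$ to $S_0$
\EndLoop
\State draw $i_0\in\{0,\dots,q-1\}$ uniformly, and put $i_u\leftarrow\lfloor\log_qc_u\rfloor-i_0$ whenever $c_u>0$
\State $\N'\leftarrow\{u:\{u\}\sim S_0,\ c_u\ge\epsilon V/\bar r,\ i_u\not\equiv0\bmod q\}$
\State group $\N'$ by $\lfloor i_u/q\rfloor$ into non-empty bands $\N_1,\N_2,\dots$, heaviest first
\State $\underline c_b\leftarrow\min_{u\in\N_b}c_u$, $\bar c_b\leftarrow\max_{u\in\N_b}c_u$, $r_b\leftarrow k|\{u\in G:c_u\ge\underline c_b\}|$
\State play the following one-move game with tolerance $\epsilon V$:
\State \quad \textbf{Move:} choose $x\in[0,1/k]^{\N'}$
\State \quad $(S_b,h_b,Y_b)\leftarrow\textsc{Round}(\N_b,(\I/S_0)|_{\N_b},r_b,x|_{\N_b},\epsilon')$, independently for each band
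\State \quad put each $u\in\N_b$ in $U$ independently with probability $Y_b(u)(1-e^{-x_u})/x_u$
\State \quad draw $\sigma\in[0,1]$ uniformly; put each $u\in\N'$ in $R$ independently with probability $1-e^{-\sigma x_u}$
\State \quad the loss vector is $g=2\sum_b\bar c_bh_b-w$, where $w_u=e^{(\sigma-1)/k}\Delta f(u|S_0\cup R)$
\State scan $U$ in decreasing order of $c_u$ to build a maximal $U'\subseteq U$ with $U'\sim S_0$
\State \Return $S_0\cup U'$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}
\label{thm:main}
For every integer $k\ge1$ and every $\epsilon\in(0,1/2)$ there is $\eta_0>0$ such that the following holds. LASA with accuracy parameter $\epsilon/(200k)$ runs in time $n^{O_{k,\epsilon}(1)}$. On every instance with a $k$-extendible system constraint and $\eta_0$-weak interactions, its expected approximation ratio is at least $1-e^{-1/k}-\epsilon$ if $f$ is monotone, and at least $\frac1ke^{-1/k}-\epsilon$ for any non-negative submodular $f$.
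\end{theorem}

The proof rests on the following statement, which concerns only the constraint.

\begin{theorem}
\label{thm:round}
Let $\I$ be any $k$-extendible system of rank at most $r$, and let $x\in[0,1]^\N$. \textsc{Round} runs in time $n^{O_{k,\epsilon}(1)}$ and returns $S\in\I$ and $h\in[-1,1]^\N$. The sequence $(X_i)$ is a martingale, and for some $C_1=C_1(k,\epsilon)$,
\begin{align}
\E\sum_i\|X_i-X_{i-1}\|_1^2&\le C_1r,\label{eq:jumps}\\
\E\|X_{\rm end}-\one_S\|_1&\le10\epsilon r+\E\ip h{x-\one_O/k}\qquad\text{for every }O\in\I.\label{eq:cut}
\end{align}
\end{theorem}

If $kx$ lies in the convex hull of the independent sets, averaging (\ref{eq:cut}) over $O$ bounds the error by $10\epsilon r$. No decomposition of $kx$ is needed. If the error is larger, then $\E h$ separates $kx$ from that convex hull.

We first check the running times. The rounding game has $\ell=2HJ=O_{k,\epsilon}(1)$ moves. Its bounds $d$ and $\Lambda$ are polynomial in $n$, and so is $I$. Each experiment takes polynomial time, and each projection can be computed by sorting. Hence \textsc{Round} takes time $I^\ell n^{O(1)}$. The loop of LASA adds at most $r$ elements, and there are at most $n$ bands. Submodularity gives $0\le f\le(n+1)V$, so the loss vector of the outer game has norm at most $n^{O(1)}V$. That game therefore needs only polynomially many trials.

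We now turn to the guarantees. A \emph{comparison sequence} for a game consists of points $z_i^*\in D_i$, where $z_i^*$ is a function of the transcript before move $i$ and of a random seed independent of the run. It need not be computable by the algorithm.

\begin{lemma}
\label{lem:play}
In the transcript returned by \textsc{Play}, each experiment has its prescribed distribution given everything that precedes it. For every comparison sequence, $\E\sum_i\ip{g_i}{z_i-z_i^*}\le\theta$.
\end{lemma}

\begin{IEEEproof}
We may let each call draw its returned index $p$ in advance. The returned transcript is then produced by a single chain of calls. Along this chain, each experiment and each new call uses fresh randomness. This proves the first statement.

Now condition on the seed and on the transcript before move $i$. Then $z_i^*$ is fixed, and the rest of the transcript is the output of a fresh call $\textsc{Play}(i,\cdot)$. Its returned index is uniform and independent of its trials. Claim \ref{cl:ogd} gives $\E\ip{g_i}{z_i-z_i^*}\le d\Lambda/\sqrt I\le\theta/\ell$.
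\end{IEEEproof}

For the next two lemmas, fix independent sets $M$ and $Q$ of a $k$-extendible system. A set $K\subseteq Q$ is \emph{valid} for $T\subseteq M$ if $T\sim Q\setminus K$. The first lemma shows that deletions can be spread over $Q$.

\begin{lemma}
\label{lem:spread}
Let $T\subseteq M$ be a random set that contains each element with probability at most $\delta$. There is a random set $K$, valid for $T$, with $|K|\le k|T|$ and $\Pr[o\in K]\le k^2\delta$ for every $o\in Q$.
\end{lemma}

\begin{IEEEproof}
By the minimax theorem, it suffices to find, for each price vector $\pi\in\mathbb R_{\ge0}^Q$, a valid choice with $|K|\le k|T|$ and $\E\pi(K)\le k^2\delta\,\pi(Q)$.

Order $Q=\{o_1,\dots,o_l\}$ by decreasing price, and let $Q_i=\{o_1,\dots,o_i\}$. Insert $o_1,o_2,\dots$ into $M$ using Claim \ref{cl:exchange}. This gives sets $M=M^0\supseteq\dots\supseteq M^l$ with $M^i\sim Q_i$ and $|M^{i-1}\setminus M^i|\le k$.

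Now insert $T$ into $Q$ in the opposite order. We construct sets $P_i\supseteq Q_i$ with $T\cap M^i\sim P_i$, starting from $P_l=Q$. Since $T\cap M^{i-1}\sim Q_{i-1}$, Claim \ref{cl:exchange} produces $P_{i-1}$ by deleting at most $k|T\cap(M^{i-1}\setminus M^i)|$ elements of $P_i\setminus Q_{i-1}$. Their expected number is at most $k^2\delta$, and each has price at most $\pi_{o_i}$. So $K=Q\setminus P_0$ is as required.
\end{IEEEproof}

Let $\mathcal K(T)\subseteq[0,1]^Q$ be the convex hull of the indicator vectors of the sets valid for $T$. Note that $\mathcal K(T')\subseteq\mathcal K(T)$ when $T\subseteq T'$. A \emph{rule} is a map $\kappa$ with $\kappa(T)\in\mathcal K(T)$ for all $T\subseteq M$.

\begin{lemma}
\label{lem:linear}
Draw $\delta$ from $\mathcal D(\gamma)$, whose mean is $\bar\delta$. Let $T$ be a $\delta$-sample of $M$, and let $\xi=\one_T-\delta\one_M$. There are a rule $\kappa$ and vectors $a_v\in\mathbb R^Q$ for $v\in M$, chosen as functions of $\delta$, with the following properties. We have $\|\kappa(T)\|_1\le k|T|$ and $\|a_v\|_1\le C(\gamma)$. With $\mu=\E[\kappa(T)\mid\delta]$,
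\begin{equation*}
\E\|\mu\|_2^2\le\zeta\gamma\bar\delta|M|
\qquad\text{and}\qquad
\E\Bigl\|\kappa(T)-\mu-\sum_{v\in M}\xi(v)a_v\Bigr\|_2^2\le\zeta\bar\delta|M|.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
1) \emph{The rule.} At the scale $\delta=\delta^{(i)}$, expand a rule in the orthonormal basis of products of the variables $\chi_v=\xi(v)/\sqrt{\delta(1-\delta)}$ \cite{ODonnell}. Let $\omega_0,\omega_1,\omega_{\ge2}$ be the mean squared Euclidean norms of its parts of degree $0$, $1$ and at least $2$. Let $\kappa_i$ be the rule that minimizes
\begin{equation}
\label{eq:energy}
\lambda_i\omega_0+\omega_1+\omega_{\ge2}=\E\|\kappa(T)\|_2^2+(\lambda_i-1)\|\E\kappa(T)\|_2^2 .
\end{equation}
Denote the minimum by $\Phi_i$, and the three quantities for $\kappa_i$ by $\omega_0^i,\omega_1^i,\omega_{\ge2}^i$.

The rule $\E[\one_K\mid T]$ from Lemma \ref{lem:spread} has $\E\|\kappa\|_2^2\le k\delta|M|$ and $\|\E\kappa\|_2^2\le k^2\delta\cdot k\delta|M|$. By (\ref{eq:param}), $\lambda_ik^2\delta^{(i)}\le1$. Hence
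\begin{equation}
\label{eq:w0}
\Phi_i\le2k\delta^{(i)}|M|,\qquad\omega_0^i\le\Phi_i/\lambda_i\le\tfrac13\zeta\gamma\tau\,\delta^{(i)}|M|.
\end{equation}
This proves the bound on $\mu$.

2) \emph{Degrees above one.} Let $1\le i\le L$, and let $T^+$ be a $\delta^{(i)}$-sample of $M$. A $\frac12$-sample $T$ of $T^+$ is a $\delta^{(i-1)}$-sample of $M$. The map $\kappa'(T)=\E[\kappa_i(T^+)\mid T]$ is a rule, since $\mathcal K(T)$ is convex and contains $\mathcal K(T^+)$. The basis variables of the two scales satisfy $\E[\chi_v^+\mid T]=\varrho\chi_v$, where
\begin{equation*}
\varrho^2=\frac{1-2\delta^{(i-1)}}{2(1-\delta^{(i-1)})}\le\frac12 .
\end{equation*}
The variables $\chi_v^+$ are independent given $T$. So passing from $\kappa_i$ to $\kappa'$ multiplies each coefficient by $\varrho$ to the power of its degree. Since $\lambda_{i-1}=\lambda_i/2$,
\begin{equation*}
\Phi_{i-1}\le\tfrac12\lambda_i\omega_0^i+\tfrac12\omega_1^i+\tfrac14\omega_{\ge2}^i=\tfrac12\Phi_i-\tfrac14\omega_{\ge2}^i .
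\end{equation*}
Equivalently, $\omega_{\ge2}^i/\delta^{(i)}\le2(\Phi_i/\delta^{(i)}-\Phi_{i-1}/\delta^{(i-1)})$. By (\ref{eq:w0}), these bounds sum to at most $4k|M|$. Averaging over $\mathcal D(\gamma)$ gives
\begin{equation}
\label{eq:w2}
\E\,\omega_{\ge2}^i\le4k\bar\delta|M|/L\le\tfrac13\zeta\bar\delta|M|.
\end{equation}

3) \emph{Norm bounds.} Fix $i$, and write $\kappa=\kappa_i$ and $\delta=\delta^{(i)}$. By the first-order conditions for (\ref{eq:energy}), each $\kappa(T)$ minimizes
\begin{equation*}
\Psi(z)=\|z\|_2^2+2(\lambda_i-1)\ip\mu z
\end{equation*}
over $\mathcal K(T)$. On $[0,1]^Q$, the function $\Psi$ is strictly increasing in each coordinate, with partial derivatives at most $2\lambda_i$. By Claim \ref{cl:exchange} with $P_0=Q\setminus K$, every valid set $K$ contains a valid set of size at most $k|T|$. Hence $\|\kappa(T)\|_1\le k|T|$.

Let $v\notin T$. Every set valid for $T$ becomes valid for $T\cup\{v\}$ after at most $k$ additions. So $\Psi(\kappa(T\cup\{v\}))\le\Psi(\kappa(T))+2k\lambda_i$. Since $\kappa(T\cup\{v\})\in\mathcal K(T)$, strong convexity gives
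\begin{equation*}
\|\kappa(T\cup\{v\})-\kappa(T)\|_2^2\le2k\lambda_i .
\end{equation*}
The degree-one part of $\kappa$ is $\sum_v\xi(v)b_v$, where $b_v=\E[\kappa(T\cup\{v\})-\kappa(T\setminus\{v\})]$. Thus $\|b_v\|_2^2\le2k\lambda_i$. Obtain $a_v$ from $b_v$ by zeroing all entries of absolute value at most $\tau$. Then $\|a_v\|_1\le\|b_v\|_2^2/\tau\le C(\gamma)$.

4) \emph{The zeroed entries.} For $o\in Q$, let $N_o=\sum_v\xi(v)(b_v(o)-a_v(o))$ and $\nu_o=\E N_o^2$. Orthogonality and $0\le\kappa_o\le1$ give $\nu_o=\E[\kappa_oN_o]$ and $\nu_o\le\E\kappa_o^2\le\mu_o$. The summands of $N_o$ are independent, centered and bounded by $\tau$, so $\E N_o^4\le3\nu_o^2+\tau^2\nu_o$. H\"older's inequality yields $\nu_o^4\le\mu_o^3(3\nu_o^2+\tau^2\nu_o)$, and therefore
\begin{equation*}
\nu_o\le\mu_o(3\mu_o+\tau^2)^{1/3}.
\end{equation*}
If $\mu_o\le\tau$, this is at most $(4\tau)^{1/3}\mu_o=\frac{\zeta}{3k}\mu_o$. Otherwise $\nu_o\le\mu_o\le\mu_o^2/\tau$. Using $\|\mu\|_1\le k\delta|M|$ and (\ref{eq:w0}), we get $\sum_o\nu_o\le\frac23\zeta\delta|M|$.

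The mean squared error at scale $i$ is $\omega_{\ge2}^i+\sum_o\nu_o$, so (\ref{eq:w2}) completes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:round}]
The set $S$ is independent by construction. By Lemma \ref{lem:play}, the increments (\ref{eq:increments}) have conditional mean zero, so $(X_i)$ is a martingale.

1) \emph{The increments.} Given the transcript up to $y_t$, the variables $\delta_t$ and $R_t$ are independent. Hence $\E[\delta_t|M_t|]=\bar\delta_j\E|M_t|\le\E m_t$. It follows that $\E m_t\le(1-\epsilon)^{j(t)-1}\gamma_1r/k$. Since $H\le2/(\epsilon\gamma_1)$,
\begin{equation}
\label{eq:mass}
\sum_t\E m_t\le2r/\epsilon^2,\qquad\text{that is,}\qquad\zeta\sum_t\E m_t\le\epsilon^2r.
\end{equation}
The coins of line 7 in step $t$ contribute at most $\E m_t$ to the left side of (\ref{eq:jumps}). Those of line 11 contribute at most $(1+C_0)^2\E m_t$. This proves (\ref{eq:jumps}).

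2) \emph{The loss.} Summing (\ref{eq:increments}) gives
\begin{equation*}
X_{\rm end}-\one_S=x-\sum_t(s_ty_t+A_t\xi_t)+\sum_t\delta_t\one_{R_t\setminus M_t}.
\end{equation*}
Whether $u$ is blocked when the scan in line 8 reaches its position is independent of its own coin. If it is blocked then, it belongs to $B_t$. So $\E[\delta_t|R_t\setminus M_t|]\le\E\ip{y_t}{\one_{B_t}}$. By the definition of $h$,
\begin{equation*}
\E\|X_{\rm end}-\one_S\|_1\le\E\Bigl[\Bigl\langle h,\,x-\sum_t(s_ty_t+A_t\xi_t)\Bigr\rangle+\sum_t\ip{y_t}{\one_{B_t}}\Bigr].
\end{equation*}
The coefficients of $y_t$ and $A_t$ here are their loss vectors. By Lemma \ref{lem:play} with $\theta=\epsilon r$, it suffices to find a comparison sequence $(y_t^*,A_t^*)$ with
\begin{equation}
\label{eq:goal}
\frac1k\,\E\Bigl\langle h,\,\one_O-k\sum_t(s_ty_t^*+A_t^*\xi_t)\Bigr\rangle+\sum_t\E\ip{y_t^*}{\one_{B_t}}\le9\epsilon r.
\end{equation}

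3) \emph{The comparison sequence.} Using an independent seed, we maintain sets $O=O_1\supseteq O_2\supseteq\cdots$ such that $O_t\sim S$ at the start of step $t$. Write $j=j(t)$.
\begin{itemize}
\item If $j=1$, put $y_t^*=\frac{\gamma_1}k\one_{O_t}$, and let $Q_t$ be a $(1-\gamma_1)$-sample of $O_t$.
\item If $j>1$, put $y_t^*=\frac{1-\epsilon}k\min\{\mu_{t-1},\gamma_j\}\circ\one_{O_t}$, and let $Q_t=O_t$.
\end{itemize}
Apply Lemma \ref{lem:linear} to $M_t$ and $Q_t$ in $\I/S$, with $\gamma=\gamma_{j+1}$ and $\delta=\delta_t$. Let $\mu_t$ be its vector $\mu$, let $\kappa_t=\kappa(T_t)$, and let $A_t^*$ have columns $a_v/k$. Using the seed, draw a set $K_t$ valid for $T_t$ whose indicator has mean $\kappa_t$. Put $O_{t+1}=Q_t\setminus K_t$.

We have $0\le y_t^*\le\gamma_j\one_{O_t}$. We also have $\|y_t^*\|_1\le m_t$, because $|O_t|\le r$ and $\|\mu_{t-1}\|_1\le k\delta_{t-1}|M_{t-1}|$. Each of $y_t^*$ and $A_t^*$ depends only on the seed and the transcript before its move. So this is a comparison sequence.

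4) \emph{Its loss.} Claim \ref{cl:exchange} gives $|O_t\cap B_t|\le k|M_t|$. Hence $\E\ip{y_t^*}{\one_{B_t}}\le k\gamma_j\E m_t/\bar\delta_j\le\zeta\E m_t$. By (\ref{eq:mass}), the last sum in (\ref{eq:goal}) is at most $\epsilon^2r$.

Put $\rho_t=\kappa_t-\mu_t-kA_t^*\xi_t$ and
\begin{equation*}
\Gamma=\sum_t(\one_{K_t}-\kappa_t)+\sum_{j(t)=1}(\one_{O_t\setminus Q_t}-\gamma_1\one_{O_t}).
\end{equation*}
Given the whole transcript, $\Gamma$ has mean zero over the seed. Thus $\E\ip h\Gamma=0$. The sets $K_t$, $O_t\setminus Q_t$ and $O_{HJ+1}$ partition $O$, so
\begin{align*}
\one_O-k\sum_t(s_ty_t^*+A_t^*\xi_t)={}&\Gamma+\one_{O_{HJ+1}}+\sum_{j(t)=J}\mu_t+\sum_{j(t)<J}(\mu_t-ky_{t+1}^*)\\
&+\sum_t\rho_t-\sum_tk(s_t-1)y_t^*.
\end{align*}
Since $\|h\|_\infty\le1$, it remains to bound the expected $\ell_1$-norms of the five terms after $\Gamma$.
\begin{itemize}
\item We have $\E|O_{HJ+1}|\le(1-\gamma_1)^Hr\le e^{-1/\epsilon}r\le\epsilon r$.
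\item If $j(t)=J$, then $\E\|\mu_t\|_1\le k\E m_t\le\epsilon^2\gamma_1r$. The $H$ such steps contribute at most $2\epsilon r$.
\item If $j=j(t)<J$, then coordinatewise
\begin{equation*}
0\le\mu_t-ky_{t+1}^*\le\epsilon\mu_t+\mu_t\circ\mu_t/\gamma_{j+1}+\mu_t\circ\one_{K_t}.
\end{equation*}
Here $\sum_t\E\|\mu_t\|_1=\sum_t\E|K_t|\le r$, and $\E\ip{\mu_t}{\one_{K_t}}=\E\|\mu_t\|_2^2\le\zeta\gamma_{j+1}\E m_t$. By (\ref{eq:mass}), these steps contribute at most $\epsilon r+2\epsilon^2r$.
\item Given the seed, the vectors $\rho_t$ are martingale differences. So $\E\|\sum_t\rho_t\|_2^2\le\zeta\sum_t\E m_t\le\epsilon^2r$ by Lemma \ref{lem:linear}. They are supported on $O$, and Cauchy--Schwarz gives $\E\|\sum_t\rho_t\|_1\le\epsilon r$.
\item The vectors $k(s_t-1)y_t^*$ are also martingale differences supported on $O$. As $\E s_t^2\le1/\bar\delta_j$, each has mean squared norm at most $k^2\gamma_j\E m_t/\bar\delta_j=\zeta\E m_t$. Their sum again contributes at most $\epsilon r$.
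\end{itemize}
The left side of (\ref{eq:goal}) is therefore at most $6\epsilon r+3\epsilon^2r\le9\epsilon r$.
\end{IEEEproof}

The next lemma converts the martingale into objective value. It allows very negative partial derivatives, which occur for non-monotone functions.

\begin{lemma}
\label{lem:value}
Let $F$ be multilinear on $[0,1]^\N$, with $\partial_uF\le c$ and $|\partial_u\partial_vF|\le\beta$ for all $u,v$, where $c\ge0$. The vector $Y$ returned by \textsc{Round} satisfies
\begin{equation*}
\E F(Y)\ge F(x)-2c\,\E\|X_{\rm end}-\one_S\|_1-2\beta C_1r.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Let $Y_i=p_i\circ Z_i$ and $\bar Y_i=\E_{i-1}Y_i$. By (\ref{eq:Y}), $p_i$ is known before the $i$-th coin, and $\bar Y_i\le Y_{i-1}$. Clipping is $1$-Lipschitz in each coordinate, so
\begin{equation*}
\|Y_i-\bar Y_i\|_1\le\|X_i-X_{i-1}\|_1+\E_{i-1}\|X_i-X_{i-1}\|_1 .
\end{equation*}
The function $F_c(z)=F(z)-c\sum_uz_u$ is non-increasing. Taylor's formula at $\bar Y_i$ gives
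\begin{equation*}
\E_{i-1}F_c(Y_i)\ge F_c(\bar Y_i)-\tfrac\beta2\E_{i-1}\|Y_i-\bar Y_i\|_1^2\ge F_c(Y_{i-1})-2\beta\,\E_{i-1}\|X_i-X_{i-1}\|_1^2 .
\end{equation*}
Sum over $i$, and use (\ref{eq:jumps}), $Y_0=x$ and $Y\le Y_{\rm end}$. We obtain
\begin{equation*}
\E F(Y)\ge F(x)-c\,(\|x\|_1-\E\|Y\|_1)-2\beta C_1r.
\end{equation*}

To bound the lost mass, fix a coordinate and let $d_i=\E_{i-1}Z_i-Z_{i-1}$. The conditional expected increment of $Z_i-Y_i$ is $d_i$ if $d_i>0$, and it is $(1-p_{i-1})d_i\le0$ otherwise. Moreover, $Z_i=X_i+(-X_i)^+-(X_i-1)^+$, and both positive parts are submartingales. So $\max\{d_i,0\}$ is at most the conditional expected increment of $(-X_i)^+$. Hence
\begin{equation*}
\E[Z_{\rm end}-Y_{\rm end}]\le\E(-X_{\rm end})^+\le\E|X_{\rm end}-\one_S|.
\end{equation*}
Whether or not the coordinate belongs to $S$, we have $X_{\rm end}-Y\le|X_{\rm end}-\one_S|+Z_{\rm end}-Y_{\rm end}$. Since $\E X_{\rm end}=x$, summing over the coordinates gives $\|x\|_1-\E\|Y\|_1\le2\E\|X_{\rm end}-\one_S\|_1$.
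\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
We analyze LASA with parameter $\epsilon$ on an instance with $\eta$-weak interactions. Let $\alpha=1-e^{-1/k}$ if $f$ is monotone, and $\alpha=\frac1ke^{-1/k}$ otherwise.

1) \emph{The bands.} Consider the final $S_0$, $c$ and $G$. For any positive threshold, the elements of $G$ whose weight is at least the threshold form a maximal independent set, in $\I/S_0$, among all such elements. By Claim \ref{cl:exchange}, any other independent set of such elements is at most $k$ times as large. So $r_b\ge1$ bounds the rank of band $b$. Integrating over thresholds shows that $c(P)\le kc(G)\le W$ for every $P\in\I/S_0$ with positive weights. Claim \ref{cl:exchange} also gives $r\le\bar r\le kr$.

Weights in one band differ by a factor of at most $q^q$. Weights in consecutive bands differ by a factor of at least $q$. Therefore
\begin{equation}
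\label{eq:bands}
\sum_b\bar c_br_b\le kq^q\sum_{u\in G}\ \sum_{b:\,\underline c_b\le c_u}\underline c_b\le2kq^qc(G)\le2q^qW.
\end{equation}

2) \emph{The remaining optimum.} An iteration that adds an element to $S_0$ has conditional expected gain $c(G)/|G|>k^2V/(\epsilon|G|)$. The total gain is at most $V$. So $\E\sum1/|G|\le\epsilon/k^2$, where the sum is over these iterations.

Start with $Q=OPT$. In each such iteration apply Lemma \ref{lem:spread} in $\I/S_0$, with $M=G$ and $\delta=1/|G|$, and delete $K$ from $Q$. This maintains $Q\sim S_0$. Each element is deleted from $Q$ with probability at most $\epsilon$, and enters $S_0$ with probability at most $\epsilon$. By Claim \ref{cl:lovasz}, $\E f(S_0\cup Q)\ge(1-2\epsilon)f^*$.

Let $O=Q\cap\N'$. By submodularity, removing $u\notin S_0$ from a superset of $S_0$ lowers $f$ by at most $c_u$. The elements of $Q$ with $c_u<\epsilon V/\bar r$ thus cost at most $\epsilon V$. The other removed elements cost at most $W/q\le\epsilon V$ in expectation over $i_0$. Hence
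\begin{equation}
\label{eq:O}
\E f(S_0\cup O)\ge f^*-4\epsilon V.
\end{equation}
In steps 3) and 4) we condition on $S_0$, $i_0$ and $O$.

3) \emph{The fractional value.} Let $R_z$ contain each $u\in\N'$ independently with probability $1-e^{-z_u}$, and put $\tilde f(z)=\E f(S_0\cup R_z)$. Then $\partial_u\tilde f(z)=\E\Delta f(u|S_0\cup R_z)$, and so
\begin{equation*}
\bar w:=\E[w\mid x]=\int_0^1e^{(\sigma-1)/k}\,\nabla\tilde f(\sigma x)\,d\sigma .
\end{equation*}
Let $\Theta=\frac1k\int_0^1e^{(\sigma-1)/k}\tilde f(\sigma x)\,d\sigma$. Integration by parts and $\tilde f(0)\ge0$ give $\ip{\bar w}x\le\tilde f(x)-\Theta$. By submodularity,
\begin{equation*}
\ip{\nabla\tilde f(\sigma x)}{\one_O}\ge\E f(S_0\cup O\cup R_{\sigma x})-\tilde f(\sigma x).
\end{equation*}
If $f$ is monotone, the expectation is at least $f(S_0\cup O)$. In general it is at least $e^{-\sigma/k}f(S_0\cup O)$, by Claim \ref{cl:lovasz} and $x\le1/k$. In both cases, integration gives $\ip{\bar w}{\one_O/k}\ge\alpha f(S_0\cup O)-\Theta$. Thus
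\begin{equation}
\label{eq:frac}
\tilde f(x)\ge\alpha f(S_0\cup O)+\ip{\bar w}{x-\one_O/k}.
\end{equation}

4) \emph{Rounding.} Given $x$, let $F(z)$ be the expected value of $f(S_0\cup U)$ when $U$ contains each $u$ independently with probability $z_u(1-e^{-x_u})/x_u$. Then $F$ is multilinear, $F(x)=\tilde f(x)$ and $\partial_uF\le c_u$. Every $u\in\N'$ satisfies $f^*/r\le kV/\bar r\le kc_u/\epsilon$. So Definition \ref{def:weak} gives $|\partial_u\partial_vF|\le\eta kc_u/\epsilon$. This is the only use of weak interactions.

The runs of \textsc{Round} are independent given $x$. Apply Lemma \ref{lem:value} to one band at a time, holding the other coordinates fixed, and use (\ref{eq:cut}) with $O\cap\N_b$. This yields
\begin{equation*}
\E[f(S_0\cup U)\mid x]\ge\tilde f(x)-2\sum_b\bar c_b\,\ip{\E[h_b\mid x]}{x-\one_O/k}-\Bigl(20\epsilon'+\frac{2\eta kC_1(k,\epsilon')}\epsilon\Bigr)\sum_b\bar c_br_b .
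\end{equation*}
By (\ref{eq:bands}), the last term is at most $40\epsilon V+C_2\eta V$ for some $C_2=C_2(k,\epsilon)$. With (\ref{eq:frac}) and the definition of $g$, we get
\begin{equation*}
\E f(S_0\cup U)\ge\alpha f(S_0\cup O)-\E\ip g{x-\one_O/k}-40\epsilon V-C_2\eta V .
\end{equation*}
The point $\one_O/k$ is a legal move of the outer game. So Lemma \ref{lem:play} gives $\E\ip g{x-\one_O/k}\le\epsilon V$.

5) \emph{Merging the bands.} Let $U'_{<b}$ be the part of $U'$ in the bands before $b$. In $\I/S_0$, the set $U\cap\N_b\subseteq S_b$ is independent, and $U'\cap\N_b$ is a maximal subset of it compatible with $U'_{<b}$. Claim \ref{cl:exchange} with $P_0=U'\cap\N_b$ shows that at most $k|U'_{<b}|$ elements of band $b$ are rejected. The resulting loss is at most
\begin{equation*}
\sum_bk\bar c_b|U'_{<b}|\le k\,c(U')\sum_{i\ge1}q^{-i}\le2kW/q\le2\epsilon V.
\end{equation*}

Combining these bounds with (\ref{eq:O}) and $V\le4kf^*$ gives
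\begin{equation*}
\E f(S_0\cup U')\ge\alpha f^*-(47\epsilon+C_2\eta)V\ge(\alpha-188k\epsilon-4kC_2\eta)f^*.
\end{equation*}
For $\eta\le3\epsilon/C_2$, the ratio is at least $\alpha-200k\epsilon$. Replacing $\epsilon$ by $\epsilon/(200k)$ proves the theorem.
\end{IEEEproof}

Finally, we verify that the hardness bound of \cite{FHK17} survives the restriction to weak interactions. The constraint below is theirs, and the objective follows the usual symmetry-gap construction \cite{Vondrak}.

\begin{theorem}
\label{thm:hard}
Fix $k\ge1$, $\eta>0$ and $\alpha>1-e^{-1/k}$. No randomized algorithm with polynomially many oracle queries has expected ratio $\alpha$ on all monotone instances with a $k$-extendible system constraint and $\eta$-weak interactions.
\end{theorem}

\begin{IEEEproof}
Fix a small $\sigma\in(0,1/4)$. Let $n=r^2$, and let $O$ be a uniformly random set of size $r$. For a set $S$, write $a=|S\cap O|/r$ and $b=|S\setminus O|/r$. Declare $S$ independent if
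\begin{equation*}
\min\{a,\sigma\}+(a-\sigma)^+/k+b\le m:=\sigma+(1-\sigma)/k .
\end{equation*}
Adding an element raises the left side by an amount between $\frac1{kr}$ and $\frac1r$. So the system is $k$-extendible. Its rank is $r$, and $O$ is independent.

Let $\phi(a)=e^{-a}$ for $a\le\sigma$, and $\phi(a)=e^{-\sigma}(1+\sigma-a)$ for $\sigma\le a\le1$. Let $\psi$ have derivative $0$ on $[0,\sigma]$, derivative $1$ on $[2\sigma,1]$, and a linearly interpolated derivative in between. Define
\begin{equation*}
f(S)=\psi(1)-\psi(\phi(a)e^{-b}).
\end{equation*}
Both partial derivatives of this expression are non-negative. They are non-increasing and $(1+1/\sigma)$-Lipschitz in each of $a$ and $b$. So $f$ is monotone and submodular, and one element changes the marginal gain of another by at most $(1+1/\sigma)/r^2$. Also $1-2\sigma\le f(O)\le f^*\le1$. Hence the interactions are $\eta$-weak for large $r$.

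Compare this with the reference instance whose constraint is $|S|\le mr$ and whose objective is $\psi(1)-\psi(e^{-|S|/r})$. The two instances answer a query $S$ identically if $a\le\sigma$. They also do so if $|S|\ge r\ln(1/\sigma)$, because $\phi(a)\le e^{-a}$ and $|S|>r$. A fixed smaller set has $a>\sigma$ with probability at most $2^{|S|}r^{-\sigma r}=2^{-\Omega(r)}$.

Fix the coins of the algorithm and take a union bound over its queries and its output on the reference instance. With probability $1-o(1)$, it outputs a set of value at most $1-e^{-m}\le1-e^{-1/k}+\sigma$. For some $O$, its expected ratio is therefore at most $(1-e^{-1/k}+\sigma+o(1))/(1-2\sigma)$. This is less than $\alpha$ when $\sigma$ is small and $r$ is large.
\end{IEEEproof}

\section{Conclusions}

For monotone submodular maximization subject to $k$-extendible system constraints, the best polynomial-time ratio tends to $1-e^{-1/k}$ as the pairwise interactions become weak. In the same regime, LASA improves the non-monotone ratio from $\frac k{(k+1)^2}$ to $\frac1ke^{-1/k}-\epsilon$. Both guarantees come from a rounding theorem that applies to every $k$-extendible system.

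Two limitations remain. Our proof does not cover strong interactions, because the second-order term in Lemma \ref{lem:value} need not be small there. Whether $1-e^{-1/k}$ is attainable for all monotone submodular functions is open for $k\ge2$. In addition, the constants make LASA impractical. It would be useful to reach the same ratios in time close to that of SDTGA, and with $\eta_0$ polynomial in $\epsilon/k$.

\end{document}
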